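\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage{cite}

\def\r{\mathbb{R}}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Arg{\operatorname{Arg}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The best pull-in range of high-gain, single-crossover\\ phase-locked loops with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A phase-locked loop (PLL) is useful only at those detunings for which it eventually stops slipping cycles. Frequency-domain criteria give sufficient conditions for this when the filter is given. They do not say how large a detuning $\Omega$ can be handled when only the loop delay $h$ is prescribed and the filter may be chosen. We answer this question in the limit of large DC gain $K_0$, for loops with a sinusoidal detector, an exponentially stable filter of arbitrary (possibly infinite) order, a single gain crossover and a stable linearization. Every such loop has a periodic regime with endless cycle slipping once $|\Omega|h>c_*+C(K_0h)^{-1/3}$. Here $C$ is an absolute constant, and $c_*\approx4.012$ is twice the lowest eigenvalue of a classical sloshing problem. Conversely, for each $c<c_*$ and all large $K_0$, some loop of this class with a rational filter locks from every initial state whenever $|\Omega|h\le c$. For loops that consist of a slow high-gain lag and a weak fast part, we also prove asymptotically exact formulas for the pull-in range and for the number of cycles slipped after a start from rest.
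\end{abstract}

\section{Introduction}

A phase-locked loop tunes an oscillator to a reference signal by passing a periodic function of the phase error through a linear filter \cite{Gardner}. If the two frequencies differ, the loop usually slips a number of cycles before it locks, much as a pendulum makes several turns before it comes to rest. If they differ too much, the slipping may never end. The detunings at which every solution locks form the \emph{pull-in range} \cite{LKYY}. Its width and the number of slipped cycles are the two basic characteristics of acquisition, and both are affected by delay in the loop.

For filters of high order the main rigorous tool is the frequency-domain method \cite{LRS}. Ershova and Leonov \cite{EL} used it to bound the number of slipped cycles. Smirnova, Proskurnikov and Utina \cite{SPU} gave such bounds for Volterra equations and applied them to a delayed PLL, and their paper is our starting point. Later work refined the bounds and the conditions for locking \cite{SP19,SP20,EPS} and derived inner estimates of the pull-in range \cite{PS20}. These results are sufficient conditions for a given filter. In the engineering literature the pull-in range is found approximately, by averaging over the beat note. This idea goes back to Richman \cite{Richman}. It explains why delay produces \emph{false lock} and narrows the range of a second-order loop \cite{Develet,Gardner}. To our knowledge, neither approach has determined how much of this loss can be recovered by a better filter.

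In this paper we find the answer for high-gain loops with a sinusoidal detector. Let $P(K_0,h)$ be the supremum of the pull-in frequencies of all such loops with delay $h$ and DC gain $K_0$ whose filter is exponentially stable, whose open-loop gain crosses unity once, and whose linearization at zero detuning is stable. We prove that
\begin{equation}\label{main}
\lim_{K_0\to\infty}P(K_0,h)=\frac{c_*}{h},\qquad c_*\approx 4.012,
\end{equation}
and that $hP(K_0,h)$ is bounded by an absolute constant for all $K_0$. For comparison, the usual narrowband loop with a lead-lag filter reaches $\pi/(2h)$. The criterion of \cite[Theorem~1]{SPU} cannot certify more than $\pi/h$ as $K_0\to\infty$, whatever the filter.

The upper bound (Theorem~1) holds for the exact nonlinear equation. It does not assume that the phase ripple is small or that higher harmonics are filtered out. The lower bound (Theorem~3) relies on Theorem~2, which treats loops with a slow high-gain lag and a weak fast part. For these loops it shows that the averaged model gives the correct threshold of global locking and the correct leading term of the number of cycles slipped from rest.

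\section{Problem setup}

The phase error $\sigma$ obeys the Volterra equation
\begin{equation}\label{pll}
\dot\sigma(t)=\Omega+\alpha(t)-\int_{[0,t]}\vp(\sigma(t-s))\,d\mu(s),\qquad t\ge0 .
\end{equation}
Here $\Omega\in\r$ is the detuning. The detector characteristic $\vp\in C^1$ is $2\pi$-periodic, has zero mean, and has only simple zeros. The real measure $\mu$ on $[0,\infty)$ is \emph{exponentially stable}, that is, $\int e^{as}d|\mu|(s)<\infty$ for some $a>0$. The bounded, exponentially decaying function $\alpha$ represents the initial state of the filter and the delay line. The case $\alpha=0$ is a \emph{start from rest}. The transfer function is
$$
K(p)=\int e^{-ps}\,d\mu(s),\qquad K_0:=K(0)>0 .
$$
The loop \emph{has delay $h$} if $\mu$ is supported in $[h,\infty)$. In \cite{SPU} the measure consists of one atom and a density, and the detuning is absorbed by replacing $\vp$ with $\vp-\Omega/K_0$.

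Equation \eqref{pll} is \emph{gradient-like} if $\sigma(t)$ has a finite limit for every $\alpha$ and every $\sigma(0)$. The \emph{pull-in frequency} is the supremum of those $\Omega_1\ge0$ for which \eqref{pll} is gradient-like whenever $|\Omega|<\Omega_1$. The number of slipped cycles is
$$
N=\sup_{t\ge0}\lfloor|\sigma(t)-\sigma(0)|/2\pi\rfloor .
$$
A \emph{false lock} is a function $\sigma(t)=\omega t+\xi(\omega t)$, with $\omega\ne0$ and $\xi$ of period $2\pi$, such that
$$
\dot\sigma(t)=\Omega-\int_{[0,\infty)}\vp(\sigma(t-s))\,d\mu(s),\qquad t\in\r .
$$
We do not require it to be stable. It solves \eqref{pll} when $\alpha$ is the response of the filter to its own past, and it has $N=\infty$.

We call a loop \emph{regular} if two conditions hold:

(R1) there is $\omega_c>0$ such that $|K(i\omega)|>\omega$ for $0\le\omega<\omega_c$ and $|K(i\omega)|<\omega$ for $\omega>\omega_c$;

(R2) $p+K(p)\ne0$ for $\Re p\ge0$.

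\noindent
For $\vp=\sin$ they say that the open-loop gain crosses unity once and that the linearization at $\Omega=0$, $\sigma=0$ is stable. No gain or phase margin is prescribed.

For a $2\pi$-periodic function $u$ we write $\av{u}$ for its mean, $\|u\|^2=\av{u^2}$, and $u_n=\av{ue^{-in\theta}}$. The constant in \eqref{main} is
\begin{equation}\label{cstar}
c_*=\inf_{f\ne0}\frac{\int_\r\omega^2|\hat f(\omega)|^2d\omega}{\int_\r|\omega|\,|\hat f(\omega)|^2d\omega},
\end{equation}
where $f\in H_0^1(-\frac12,\frac12)$ is extended by zero and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. Passing from $f$ to $f'$ and rescaling, one sees that $2/c_*$ is the largest eigenvalue of the kernel $-\pi^{-1}\ln|x-y|$ on functions with zero mean on $(-1,1)$. Thus $c_*/2$ is the lowest sloshing eigenvalue of a half-plane covered by a dock with a gap of width $2$. Its known value is approximately $2.006$ \cite{Davis,HTW}. The proofs do not use this numerical value.

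\section{Pull-in range estimates}

Rescaling time replaces $\Omega$ by $h\Omega$ and $K(p)$ by $hK(p/h)$, and it preserves regularity. In the proofs of this section we therefore take $h=1$. The letter $C$ denotes absolute constants. We begin with the test function.

\medskip
{\bf Lemma 1.} {\it One has $\pi<c_*\le4\pi/3$. There is an entire function $W\not\equiv0$, nonnegative on both coordinate axes, such that $|W(p)|\le Ce^{|\Re p|}(1+|p|)^{-4}$ and $w(\omega):=W(i\omega)$ satisfies
\begin{equation}\label{w}
\int_0^\infty(\omega^2-c_*\omega)w\,d\omega=0,\qquad \int_0^\infty w(\omega)\cos\omega s\,d\omega=0\quad(s\ge1).
\end{equation}}

{\it Proof.} The infimum in \eqref{cstar} is attained, since $H^1_0(-\frac12,\frac12)$ embeds compactly in $H^{1/2}(\r)$. By the Cauchy--Schwarz inequality the quotient exceeds $\|f'\|_{L^2}/\|f\|_{L^2}$. This ratio is at least $\pi$, and it is at least $2\pi$ if $f$ is odd. For $f=\frac14-t^2$ the transform $\hat f$ is a multiple of $j_1(\omega/2)/\omega$, where $j_1$ is the spherical Bessel function. The integrals $\int_0^\infty j_1^2\,dx=\pi/6$ and $\int_0^\infty j_1^2\,dx/x=1/4$ then give the quotient $4\pi/3$.

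Both forms in \eqref{cstar} split over the real and imaginary, even and odd parts of $f$. Hence there is a real even minimizer $f$. By the Euler equation, $-f''$ coincides on $(-\frac12,\frac12)$ with the inverse Fourier transform of $c_*|\omega|\hat f$, so it is square integrable there. Put $W(p)=(\int f(t)e^{-pt}dt)^2$. The integral is real on both axes, and two integrations by parts give the bound on $W$. The first identity in \eqref{w} expresses minimality. The second holds because $f*f$ vanishes outside $(-1,1)$. \eop

Next we fix the beat frequency and regard the detuning as unknown. This device is familiar from the study of running waves; see, for example, \cite{Katriel}. For $\omega>0$, an \emph{$\omega$-profile} is a real $2\pi$-periodic function $\xi$ with zero mean such that
\begin{equation}\label{profile}
\xi_n=-\frac{K(in\omega)}{in\omega}\,u_n\quad(n\ne0),\qquad u(\theta):=\vp(\theta+\xi(\theta)).
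\end{equation}
Then $\xi\in H^1$, and $\omega t+\xi(\omega t)$ is a false lock for the detuning $\omega+K_0\av u$. Since $\vp$ has zero mean, $\av{u(1+\xi')}=0$. Equivalently,
\begin{equation}\label{balance}
\omega\av u=\sum_{n\ne0}|u_n|^2\Re K(in\omega).
\end{equation}

{\bf Lemma 2.} {\it If there is no false lock at the detuning $\Omega$, then for every $\omega>0$ some $\omega$-profile satisfies $\omega+K_0\av u>\Omega$.}

\smallskip
{\it Proof.} Fix $\omega_1>0$ and take $\omega_2>\max\{\omega_1,\Omega+K_0\max|\vp|\}$. The right-hand side of \eqref{profile} is a continuous map of $(\omega,\xi)\in[\omega_1,\omega_2]\times L^2_0$ into $L_0^2$, the space of real square integrable periodic functions with zero mean. Its range is bounded in $H^1$ and hence relatively compact. By the Leray--Schauder continuation theorem \cite{LS}, the fixed points of such a map contain a connected set that projects onto $[\omega_1,\omega_2]$. On this set the continuous function $\omega+K_0\av u$ never equals $\Omega$, and it exceeds $\Omega$ at $\omega_2$. So it exceeds $\Omega$ at $\omega_1$ as well. \eop

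The next lemma controls the mean detector output at all frequencies above the crossover, including those where the ripple $\xi$ is not small.

\medskip
{\bf Lemma 3.} {\it Let $\vp=\sin$ and $|K(in\omega)|\le n\omega$ for all $n\ge1$. Put $\kappa=K(i\omega)/\omega$. Then every $\omega$-profile satisfies
\begin{align}
\av u&\le-\tfrac1{12}|\kappa|+\tfrac1{\sqrt2}\bigl|\kappa+|\kappa|\bigr|,\label{dc1}\\
\av u&\le\tfrac12\Re\kappa+C|\kappa|^{3/2}.\label{dc2}
\end{align}}

{\it Proof.} Put $d=u-\sin\theta$, $E=\|\xi\|^2-\|d\|^2\ge0$ and $\zeta=2iu_1$. Then $\xi_1=\kappa\zeta/2$, $|\zeta|\le\sqrt2$ and $\|\xi\|\le\|u\|\le1$. For $|n|\ge2$ we have $|\xi_n|\le|u_n|=|d_n|$, while $|d_1|=|\zeta-1|/2$. Parseval's identity gives
\begin{equation}\label{defect}
2E+|\zeta-1|^2\le|\kappa|^2|\zeta|^2 .
\end{equation}
At each $\theta$,
$$
d=\int_0^\xi\cos(\theta+x)\,dx,\qquad d-\xi\cos\theta=-\int_0^\xi(\xi-x)\sin(\theta+x)\,dx .
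$$
Applying the Cauchy--Schwarz inequality to both integrals, we obtain
$$
(d-\xi\cos\theta)^2\le\frac{\xi^3}{3}\int_0^\xi\bigl(1-\cos^2(\theta+x)\bigr)dx\le\frac{\xi^2}{3}(\xi^2-d^2).
$$
Since $\av u=\av d$ and $\av{\xi\cos\theta}=\Re\xi_1$, it follows that
\begin{equation}\label{dc0}
\av u\le\tfrac12\Re(\kappa\zeta)+\|\xi\|\sqrt{E/3}.
\end{equation}
If $\kappa=0$, then $E=0$ and both claims hold. Let $0<|\kappa|\le1$. By \eqref{defect}, $2E\le|\kappa|^2(|\zeta|^2-|\zeta-1|^2)$, that is, $\Re\zeta\ge\frac12+E/|\kappa|^2$. Therefore
$$
\tfrac12\Re(\kappa\zeta)\le-\frac{|\kappa|}4-\frac{E}{2|\kappa|}+\frac{\bigl|\kappa+|\kappa|\bigr|}{\sqrt2}.
$$
Adding the inequality $\sqrt{E/3}\le E/(2|\kappa|)+|\kappa|/6$ proves \eqref{dc1}.

Inequality \eqref{defect} also gives $|\zeta-1|\le\sqrt2|\kappa|$ and $E\le|\kappa|^2$. Moreover,
$$
\xi^2-d^2\ge\xi^2-4\sin^2(\xi/2)\ge C^{-1}\min(\xi^2,\xi^4).
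$$
Hence $\|\xi\|^2\le C(E+\sqrt E)\le C|\kappa|$, and \eqref{dc2} follows from \eqref{dc0}. \eop

The following consequence of the theorems of Bode and Nyquist is classical in substance.

\medskip
{\bf Lemma 4.} {\it Let the loop have delay $1$ and satisfy (R1). Let $\vartheta$ be the value at $\omega_c$ of the continuous argument of $K(i\omega)$ that vanishes at $\omega=0$. Then $\vartheta\le\pi/2-\omega_c$, and (R2) holds if and only if $\vartheta>-\pi/2$. In particular, a regular loop has $|\vartheta|<\pi/2$ and $\omega_c<\pi$.}

\smallskip
{\it Proof.} The function $e^pK(p)$ is bounded in the right half-plane and analytic across its boundary. Hence $K=e^{-h'p}BK_m$, where $h'\ge1$, $B$ is a Blaschke product with $B(0)=1$, and $K_m$ is outer. The argument of $B(i\omega)$ does not increase. Bode's gain--phase relation \cite{Bode} and (R1) give
$$
\arg K_m(i\omega_c)=\frac{2\omega_c}{\pi}\int_0^\infty\frac{\ln(|K(i\omega)|/\omega_c)}{\omega^2-\omega_c^2}\,d\omega
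\le\frac{2\omega_c}{\pi}\int_0^\infty\frac{\ln(\omega/\omega_c)}{\omega^2-\omega_c^2}\,d\omega=\frac\pi2 .
$$
This proves the first claim.

If $K(i\omega_c)=-i\omega_c$, then (R2) fails and $\vartheta\le-\pi/2$. Otherwise write $K(i\omega_c)=i\omega_ce^{i\psi}$ with $|\psi|<\pi$. We represent $i\omega+K$ as $K(1+i\omega/K)$ on $[0,\omega_c]$ and as $i\omega(1+K/(i\omega))$ on $[\omega_c,\infty)$. Its argument changes by $\vartheta-\psi/2$ on the first interval and by $-\psi/2$ on the second. By the argument principle, (R2) holds exactly when $\vartheta-\psi=\pi/2$. As $\psi\equiv\vartheta-\pi/2\pmod{2\pi}$ and $\vartheta<\pi/2$, this is equivalent to $\vartheta>-\pi/2$. \eop

The delay enters the main estimate through a weighted relative of Bode's sensitivity integral \cite{Bode,FL}.

\medskip
{\bf Lemma 5.} {\it Let the loop have delay $1$ and let $\lambda>0$. Suppose that $H(p)=\lambda K(p)-p^2$ has exactly one zero in $\Re p\ge0$, counted with multiplicity. Then
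\begin{equation}\label{log}
\int_0^\infty\omega^2w(\omega)\ln\Bigl|1+\frac{\lambda K(i\omega)}{\omega^2}\Bigr|\,d\omega\le0 .
\end{equation}}

{\it Proof.} Since $H(0)>0$ and $H(p)\to-\infty$ as $p\to+\infty$, the zero $p_0$ is real and positive. In the first quadrant let $\Lambda$ be the branch of $\ln(1-\lambda K(p)/p^2)$ that vanishes at infinity. Its imaginary part is $0$ on $(p_0,\infty)$ and $\pi$ on $(0,p_0)$. Its singularities at $0$ and $p_0$ are logarithmic. On large arcs $p^2\Lambda=O(e^{-\Re p})$, so $p^2W\Lambda=O(|p|^{-4})$. By Cauchy's theorem, $p^2W\Lambda$ has the same integral along the positive real and positive imaginary half-axes. Taking imaginary parts, we find that the left-hand side of \eqref{log} equals $-\pi\int_0^{p_0}p^2W(p)\,dp\le0$. \eop

{\bf Theorem 1.} {\it There is an absolute constant $C$ with the following property. Let $\vp=\sin$, and let the loop be regular and have delay $h>0$. If there is no false lock at the detuning $\Omega$, in particular if \eqref{pll} is gradient-like, then
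$$
|\Omega|h\le\min\bigl\{K_0h,\ c_*+C(K_0h)^{-1/3}\bigr\}.
$$}

{\it Proof.} We take $h=1$ and, by symmetry, $\Omega\ge0$. Letting $\omega\to0$ in Lemma~2 gives $\Omega\le K_0$. After enlarging $C$, we may therefore assume that $\ve:=K_0^{-1/3}$ is below any given absolute constant. In particular, let $\ve\le1/25$. Put
$$
\Omega'=\min(\Omega,5),\qquad\lambda=\ve^{-2},\qquad X(\omega)=\frac{\lambda K(i\omega)}{\omega^2},\qquad a(\omega)=4\ve\Bigl(\frac{\Omega'}\omega-1\Bigr).
$$

\emph{Frequencies $\omega\ge\omega_c$.} Lemma~2 provides a profile with $\av u>\ve^3(\Omega'-\omega)$. Lemma~3 applies to it with $\kappa=\ve^2\omega X$. Dividing \eqref{dc1} and \eqref{dc2} by $\ve^2\omega$, we get
\begin{equation}\label{X}
-\ve<-\tfrac1{12}|X|+\tfrac1{\sqrt2}\bigl|X+|X|\bigr|,\qquad
a<2\Re X+C\ve\omega^{1/2}|X|^{3/2}.
\end{equation}
The first inequality excludes $X\in(-\infty,-1]$. It also excludes $|1+X|\le1/40$, since its right-hand side would then be at most $-\frac{39}{480}+\frac1{20\sqrt2}<-\frac1{25}$. Next we insert the second inequality into $|1+X|^2=1+2\Re X+|X|^2$ and absorb the term with $|X|^{3/2}$ by Young's inequality. Altogether,
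\begin{equation}\label{point}
|1+X|^2\ge\max\{40^{-2},\ 1+a-b\},\qquad b:=C\ve^4\omega^2 .
\end{equation}

\emph{Frequencies $0<\omega\le\omega_c$.} Here $\omega<\pi$ by Lemma~4, and $|X|\ge1/(\ve^2\omega)\ge2$. For small $\ve$ this gives
$$
|1+X|^2\ge\frac1{4\ve^4\omega^2}\ge1+\frac{20\ve}\omega .
$$
So \eqref{point} holds for all $\omega>0$.

\emph{Zeros of $H$.} On $(0,\omega_c]$ we have $H(i\omega)=\lambda K(i\omega)(1+1/X)$. The continuous argument of $H(i\omega)$ thus starts from $0$ and reaches $\vartheta+\Arg(1+1/X)\in(-\pi,\pi)$ at $\omega_c$. For $\omega\ge\omega_c$ the function $H(i\omega)=\omega^2(1+X)$ avoids $(-\infty,0]$, and $X\to0$ at infinity. Hence the argument returns to $0$. Along a large right semicircle the argument of $H$ increases by $2\pi+o(1)$. Consequently $H$ has exactly one zero in $\Re p\ge0$, and \eqref{log} holds.

\emph{Integration.} Since $a\ge-1/4$, inequality \eqref{point} implies
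$$
2\ln|1+X|\ge a-a^2-32\min(b,1).
$$
Indeed, for $b\le1/4$ one has $\ln(1+a-b)\ge\ln(1+a)-2b\ge a-a^2-2b$. For $b>1/4$ the right-hand side is less than $\frac14-8<-2\ln40$. We multiply by $\omega^2w$ and integrate. By \eqref{log} and Lemma~1,
$$
4\ve(\Omega'-c_*)\int_0^\infty\omega w\,d\omega\le C\ve^2+C\int_0^\infty\frac{\min(\ve^4\omega^2,1)}{(1+\omega)^2}\,d\omega\le C\ve^2 .
$$
Thus $\Omega'\le c_*+C\ve$. For small $\ve$ this is less than $5$, so $\Omega'=\Omega$. \eop

\section{Phase error estimates}

To approach the bound of Theorem~1 we need a condition for locking that loses nothing in the limit. In this section $\vp$ is any detector admitted in Section~II. Consider a family of loops
\begin{equation}\label{family}
K(p)=\frac1{\eta(1+Tp)}+\eta G(p),\qquad\eta\to0+,\quad\eta T\to\infty .
\end{equation}
Here $T$ and $G$ may depend on $\eta$. We assume that $G$ and a fixed function $G_0$ are the transforms of exponentially stable measures $\nu$ and $\nu_0$ with
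\begin{equation}\label{nu}
\int(1+s^2)\,d|\nu-\nu_0|(s)\to0,\qquad G_0(0)>0 .
\end{equation}
A delay in the slow branch fits this form, because
\begin{equation}\label{lag}
\frac{e^{-h(p+1/T)}}{\eta(1+Tp)}=\frac1{\eta(1+Tp)}-\frac1{\eta T}\int_0^he^{-(p+1/T)s}ds .
\end{equation}
If $\eta^2T\to\infty$, the last term can be included in $\eta G$ without changing $G_0$. We introduce the auxiliary functions and the threshold
$$
R(\omega)=\sum_{n\ne0}|\vp_n|^2\Re G_0(in\omega),\qquad D(\omega)=\omega+\frac{R(\omega)}\omega,\qquad\Omega_*=\inf_{\omega>0}D(\omega).
$$
The function $D$ is the one produced by the classical averaging argument \cite{Richman,Gardner}. That argument does not apply when the beat frequency approaches zero, which is where locking takes place.

\medskip
{\bf Theorem 2.} {\it Assume \eqref{family} and \eqref{nu}.

1) If $0\le\Omega_1<\Omega_*$, then for all small $\eta$ equation \eqref{pll} is gradient-like for every $|\Omega|\le\Omega_1$.

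2) For such $\Omega_1$ and a start from rest, uniformly in $|\Omega|\le\Omega_1$ and $\sigma(0)$,
\begin{equation}\label{N}
N=\frac T{2\pi}\left(\int_0^{|\Omega|}\frac{\omega\,d\omega}{D(\omega)-|\Omega|}+o(1)\right).
\end{equation}

3) If $|\Omega|>\Omega_*$, then for all small $\eta$ there is a false lock.

\noindent
In particular, the pull-in frequency tends to $\max(\Omega_*,0)$.}

\smallskip
{\it Proof.} Put $k=1/(\eta T)\to0$ and $r=1/T=k\eta$. Write $u(t)=\vp(\sigma(t))$ and $(\nu*u)(t)=\int_{[0,t]}u(t-s)\,d\nu(s)$. Equation \eqref{pll} becomes
$$
\dot\sigma=y-\eta\,\nu*u+\alpha,\qquad\dot y=r(\Omega-y)-ku,\qquad y(0)=\Omega .
$$
Let $\Phi$ be a primitive of $\vp$; it is periodic. The function $V=y^2/2+k\Phi(\sigma)$ satisfies
\begin{equation}\label{V}
\dot V=-r\bigl[y^2-\Omega y+u\,(\nu*u)-u\alpha/\eta\bigr].
\end{equation}
The continuous function $y^2-\Omega_1|y|+R(y)$ equals $|y|(D(|y|)-\Omega_1)>0$ for $y\ne0$. It is positive at $0$ and tends to infinity with $|y|$. Hence, for some $q_0>0$,
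$$
q(y):=y^2-\Omega y+R(y)\ge q_0\qquad(y\in\r,\ |\Omega|\le\Omega_1).
$$
Fix $\rho\in(0,1)$ and $\delta\in(0,q_0/2)$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\vp$, $\nu_0$ and $\Omega_1$. The symbol $o(1)$ refers to $\eta\to0$ with $\rho$ and $\delta$ fixed, uniformly over the solutions and $\Omega$.

\emph{Step 1: the beat slows down.} Choose $t_0$ so that $|\alpha|\le\eta^2$ on $[t_0,\infty)$. Choose a constant $Y\ge\Omega_1+2$ so that the bracket in \eqref{V} is at least $1$ when $|y|\ge Y/2$ and $t\ge t_0$. For a fixed window length $L$ and $t\ge t_0+L$, the equation for $y$ gives
$$
|y(s)-y(t)|=o(1)(1+|y(t)|)\qquad(|s-t|\le L).
$$
If $|y(t)|>Y$, it follows that $V(t+L)\le V(t)-rL$.

Now let $\rho\le|y(t)|\le Y$. On $[t-L,t+L]$ the function $u(s)$ differs by $o(1)$ from $\tilde u(s)=\vp(\sigma(t)+y(t)(s-t))$. Hence on $[t,t+L]$ the product $u\,(\nu*u)$ differs from
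$$
\tilde u(s)\int_{[0,\infty)}\tilde u(s-s')\,d\nu_0(s')
$$
by at most $C|\nu_0|((L,\infty))+o(1)$. The displayed function is bounded, has period $2\pi/|y(t)|\le2\pi/\rho$, and has mean $R(y(t))$. Taking $L=L(\rho,\delta)$ large and then $\eta$ small, we obtain
\begin{equation}\label{window}
V(t+L)-V(t)=-rL\bigl(q(y(t))+e\bigr),\qquad|e|\le\delta .
\end{equation}

Let $t_j=t_0+jL$ for $j\ge1$. As $V$ is bounded below, there is a first index $j_*$ with $|y(t_{j_*})|<\rho$. A window that starts with $|y|<\rho$ ends with $V\le\rho^2/2+o(1)$, and over any other window $V$ decreases. Therefore $|y|\le2\rho$ on $[t_{j_*},\infty)$.

\emph{Step 2: the loop locks.} Take $t_*\ge t_{j_*}$ with $\int_{t_*}^\infty|\alpha|\,dt\le\eta$, and move the time origin to $t_*$. Put $\beta=\Omega/K_0=O(\eta)$, $v=u-\beta$ and $z=y-\eta G(0)\beta$. With the convolution taken from the new origin,
\begin{equation}\label{z}
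\dot\sigma=z-\eta\,\nu*v+\alpha_1,\qquad\dot z=-rz-kv,
\end{equation}
where $|\alpha_1(t)|\le|\alpha(t)|+C\eta|\nu|((t,\infty))$. Thus $\sup|\alpha_1|+\int_0^\infty|\alpha_1|\,dt\le C\eta$. We take $\eta$ so small that $|z|,|\dot\sigma|\le3\rho$ and $k,\eta\le\rho^2$. For $t>0$ let
$$
I=\int_0^tv^2ds,\qquad J=\int_0^tz^2ds,\qquad S=\int_0^t\dot\sigma^2ds .
$$

We use a variant of the Bakaev--Guzh procedure (see \cite{LRS}). For small $\eta$ the zeros of $\vp-\beta$ are simple and close to those of $\vp$. On each interval between consecutive zeros, let $\chi$ be the constant for which $1-\chi(\vp-\beta)^2$ has integral zero over that interval. Then $0<\chi\le C$. The primitive $\Psi$ of $1-\chi(\vp-\beta)^2$ that vanishes at the zeros satisfies $|\Psi|\le C|\vp-\beta|$, and
\begin{equation}\label{BG}
\dot\sigma=\frac{d}{dt}\Psi(\sigma)+\chi(\sigma)v^2\dot\sigma .
\end{equation}
Integration gives
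\begin{equation}\label{dev}
|\sigma(t)-\sigma(0)|\le C+C\rho I .
\end{equation}
Next we multiply \eqref{BG} by $z$, integrate by parts and use both equations \eqref{z}:
$$
J-C\eta\sqrt{IJ}-C\le\int_0^tz\dot\sigma\,ds\le C+Cr\sqrt{IJ}+C(k+\rho^2)I .
$$
Hence $J\le C+C\rho^2I$. The first equation in \eqref{z} then gives $S\le C+C\rho^2I$.

Let $v_t$ be equal to $v$ on $[0,t]$ and to zero elsewhere. Since $|v|\le C$ and $|\dot v|\le C|\dot\sigma|$, we have $\|v_t-v_t(\cdot-s)\|^2_{L^2(\r)}\le Cs+Cs^2S$. Therefore
\begin{equation}\label{lower}
\int_0^tv\,(\nu*v)\,ds=G(0)I-\frac12\int\|v_t-v_t(\cdot-s)\|_{L^2(\r)}^2\,d\nu(s)\ge(G(0)-C\rho^2)I-C .
\end{equation}
On the other hand, \eqref{z} implies
$$
\frac d{dt}\Bigl(\frac{z^2}{2k}+\Phi(\sigma)\Bigr)=-\eta z^2-\eta v\,(\nu*v)+v\alpha_1+\beta\dot\sigma .
$$
We integrate this identity, divide by $\eta$, and use \eqref{dev} and \eqref{lower}. Since $1/\eta=kT\le\rho^2T$, the result is
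$$
(G(0)-C\rho)I\le C(\rho^2T+1/\eta)\le C\rho^2T .
$$
If $\rho$ was chosen small enough, then $I\le C\rho^2T$ for all $t$. Thus $v$ is square integrable and Lipschitz, so $v\to0$. The zeros of $\vp-\beta$ are isolated, so $\sigma$ converges. This proves 1). In the original time, \eqref{dev} also gives
\begin{equation}\label{tail}
\sup_{t\ge t_*}|\sigma(t)-\sigma(t_*)|\le C+C\rho^3T .
\end{equation}

\emph{Step 3: counting the cycles.} Replacing $\sigma$, $\Omega$ and $\vp(\cdot)$ by $-\sigma$, $-\Omega$ and $-\vp(-\,\cdot)$ preserves $R$. So in 2) and 3) we may assume $\Omega\ge0$. For a start from rest take $t_0=0$ and $t_*=t_{j_*}$. The phase changes by $o(T)$ on $[0,t_1]$, and $y(t_1)=\Omega+o(1)$.

Suppose that $j_*>1$. The numbers $x_j=\sqrt{2V(t_j)}=y(t_j)+o(1)$, $1\le j\le j_*$, decrease from $\Omega+o(1)$ to $\rho+o(1)$ in steps of size $o(1)$. On $[t_j,t_{j+1}]$ with $j<j_*$ the phase is increasing. By \eqref{window} its increment is
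$$
L(x_j+o(1))=T\,\frac{x_j+o(1)}{q(y(t_j))+e_j}\cdot\frac{x_j^2-x_{j+1}^2}2,\qquad|e_j|\le\delta .
$$
These increments form a Riemann sum, so
$$
\frac{\sigma(t_*)-\sigma(0)}T=\int_0^\Omega\frac{x^2dx}{q(x)}+O(\delta+\rho^3)+o(1).
$$
This is also true if $j_*=1$, because then $\Omega\le\rho+o(1)$. By \eqref{tail}, the same expansion holds for $T^{-1}\sup_t|\sigma(t)-\sigma(0)|$. Since $q(x)=x(D(x)-\Omega)$ and $\rho,\delta$ are arbitrarily small, \eqref{N} follows.

\emph{Step 4: false lock.} Let $\Omega>\Omega_*$ and fix $\omega>0$ with $D(\omega)<\Omega$. Uniformly in $n\ne0$ we have $K(in\omega)\to0$ and $\eta^{-1}\Re K(in\omega)-\Re G_0(in\omega)\to0$. By \eqref{profile}, all $\omega$-profiles tend to zero in $L^2$, so $\|u-\vp\|\to0$. As $\eta K_0\to1$, identity \eqref{balance} gives $\omega+K_0\av u\to D(\omega)<\Omega$, uniformly over the profiles. By Lemma~2 there is a false lock. \eop

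\section{Sharpness of the pull-in estimate}

The inequality $D>\Omega_1$ is linear in the fast part $G_0$ of the filter. This allows us to optimize it by duality.

\medskip
{\bf Theorem 3.} {\it Let $\vp=\sin$, $h>0$ and $0<\Omega_1<c_*/h$. For every sufficiently large $K_0$ there is a regular loop with $K(0)=K_0$ that is gradient-like for all $|\Omega|\le\Omega_1$. Its transfer function is $e^{-ph}$ times a stable, strictly proper rational function, whose order depends only on $\Omega_1h$. Together with Theorem~1, this proves \eqref{main}.}

\smallskip
{\it Proof.} Let $h=1$. Consider $G_0=e^{-p}F(p)$, where $F$ ranges over the real linear combinations of $(p+1)^{-j}$, $j\ge1$. We claim that for some $F$
\begin{equation}\label{primal}
R(\omega)+\omega^2-\Omega_1\omega>0\qquad(\omega\ge0).
\end{equation}
Suppose not. Divided by $1+\omega^2$, the left-hand sides form an affine subset of $C[0,\infty]$ whose elements equal $1$ at infinity. This subset misses the open cone of strictly positive functions. By the Hahn--Banach theorem, some nonzero positive measure on $[0,\infty]$ has a nonpositive integral against each of its elements. This measure cannot be concentrated at infinity. Restricting it to $[0,\infty)$ and dividing by $1+\omega^2$, we get a positive measure $m\ne0$ with
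\begin{equation}\label{dual}
\int(1+\omega^2)\,dm<\infty,\qquad\int(\omega^2-\Omega_1\omega)\,dm\le0,\qquad\int R\,dm=0\quad\text{for all }F .
\end{equation}
Put $c(s)=\int\cos\omega s\,dm(\omega)$. The kernels of the functions $G_0$ are the polynomials times $e^{-s}$ on $[1,\infty)$, and they are dense in $L^1(1,\infty)$. Since $R=\frac12\Re G_0(i\omega)$, the last condition in \eqref{dual} gives $c(s)=0$ for $s\ge1$.

The symmetrization of $m$ therefore has a nonnegative integrable density that is entire and of exponential type at most $1$. By Akhiezer's factorization theorem and the Paley--Wiener theorem \cite{Boas}, such a density equals $|\hat f|^2$ for some $f\in L^2$ supported in $[-\frac12,\frac12]$. The first condition in \eqref{dual} shows that $f\in H^1_0(-\frac12,\frac12)$. The second then contradicts \eqref{cstar}, because $\Omega_1<c_*$. The claim is proved.

Fix $F$ satisfying \eqref{primal}. Then $F(0)>0$. The function $D$ tends to infinity at both ends of $(0,\infty)$, so $\Omega_*>\Omega_1$. Define
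\begin{equation}\label{design}
K(p)=e^{-p}\left(\frac{e^{-1/T}}{\eta(1+Tp)}+\eta F(p)\right),\qquad T=\eta^{-3}.
\end{equation}
By \eqref{lag} and Theorem~2, for small $\eta$ this loop is gradient-like whenever $|\Omega|\le\Omega_1$. Its DC gain is continuous in $\eta$ and tends to infinity, so it takes all large values.

It remains to check regularity. We have $K(i\eta x)=\eta e^{-i\eta x}M(x)$, where
$$
M(x)=F(i\eta x)+\frac{e^{-1/T}}{ix+\eta^2}.
$$
There is $x_1>F(0)$, independent of $\eta$, such that $|M(x)|<x$ for $x\ge x_1$. For small $\eta$ and $0\le x\le x_1$,
$$
\Re\bigl(e^{-i\eta x}M(x)\bigr)\ge\Re G_0(i\eta x)-\eta\ge F(0)/2 .
$$
In particular, $|M(x)|>x$ for $x<F(0)/2$. On $[F(0)/2,x_1]$ the function $|M|^2/x^2$ converges in $C^1$ to $F(0)^2x^{-2}+x^{-4}$, so it is strictly decreasing for small $\eta$. This proves (R1). The last display also shows that $\Re K(i\omega)>0$ on $[0,\omega_c]$. Hence $|\vartheta|<\pi/2$, and (R2) follows from Lemma~4. \eop

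\section{Example}

We return to the loop studied in \cite{SPU}, which has a sinusoidal detector, a lead-lag filter and a delay. In the narrowband high-gain regime its transfer function can be written as
$$
K(p)=e^{-ph}\left(\frac{e^{-h/T}}{\eta(1+Tp)}+2A\eta\right),\qquad A>0,\quad\eta\to0,\quad\eta^2T\to\infty .
$$
Here $R(\omega)=A\cos\omega h$. By Theorem~2 the pull-in frequency tends to the positive part of
$$
\Omega_*=\min_{\omega>0}\Bigl(\omega+\frac{A\cos\omega h}\omega\Bigr).
$$
For $0<\Omega<\Omega_*$, a start from rest gives
$$
N\sim\frac T{2\pi}\int_0^\Omega\frac{\omega^2\,d\omega}{\omega^2-\Omega\omega+A\cos\omega h}.
$$
For $h=0$ we recover Richman's value $\Omega_*=2\sqrt A$. For $h>0$, the choice $\omega=\pi/(2h)$ shows that $\Omega_*\le\pi/(2h)$. Equality holds for $A=\pi/(2h^2)$, because the convex function $x^2-\frac\pi2x+\frac\pi2\cos x$ has a double zero at $\pi/2$. A better filter can thus widen the pull-in range by any factor below $2c_*/\pi\approx2.55$.

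Let us compare this with the criterion of \cite[Theorem~1]{SPU}, applied to an arbitrary filter with delay $h=1$ and to the nonlinearity $\sin\sigma-\beta$, where $\beta=\Omega/K_0>0$. After normalization, its hypotheses imply that for some $\ve,\delta,\tau>0$
\begin{gather*}
\Re K(i\omega)+\tau\omega^2\ge\delta+(\ve+\tau)|K(i\omega)|^2\qquad(\omega\ge0),\\
\pi\beta<\sqrt\delta\int_0^{2\pi}|\sin\sigma-\beta|\sqrt{\ve+\tau\sin^2\sigma}\,d\sigma .
\end{gather*}
At $\omega=0$ the first inequality gives $\ve+\tau\le1/K_0$. Now integrate it against $|\hat f|^2$, where $f=\cos\pi t$ on $[-\frac12,\frac12]$. As in \eqref{w}, the term $\Re K$ contributes zero, and so $\delta\le\pi^2\tau$. With $b=\sqrt{\tau K_0}\le1$, the second inequality becomes
$$
\Omega<\int_0^{2\pi}(|\sin\sigma|+\beta)\,b\sqrt{1-b^2\cos^2\sigma}\,d\sigma\le4\int_0^b\sqrt{1-x^2}\,dx+2\pi\beta\le\pi+\frac{2\pi\Omega}{K_0}.
$$
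As $K_0\to\infty$, this criterion therefore certifies at most $\Omega h=\pi+o(1)$. For large $K_0$, the loops of Theorem~3 with $\Omega_1h>\pi$ lock at detunings that it cannot certify for any filter with the same delay and DC gain.

\section{Extension: non-sinusoidal detectors}

Within the family \eqref{family}, the optimal constant is the same for all detectors whose first harmonic dominates.

\medskip
{\bf Theorem 4.} {\it Let $\vp$ be any detector admitted in Section~II. If $\nu_0$ is supported in $[h,\infty)$, $h>0$, then $\Omega_*\le c_*/h$. If
\begin{equation}\label{dom}
|\vp_1|^2>\sum_{n\ge2}|\vp_n|^2,
\end{equation}
then for each $0<\Omega_1<c_*/h$ some loop with delay $h$ and a stable rational filter is gradient-like for all $|\Omega|\le\Omega_1$.}

\smallskip
{\it Proof.} Let $h=1$. By \eqref{w}, $\int_0^\infty Rw\,d\omega=0$, and hence $\int_0^\infty\omega(D-c_*)w\,d\omega=0$. This gives the first claim.

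For the second we repeat the proof of \eqref{primal}. The last condition in \eqref{dual} now reads $\sum_{n\ge1}|\vp_n|^2c(ns)=0$ for $s\ge1$. Consequently
$$
|\vp_1|^2\sup_{s\ge1}|c(s)|\le\Bigl(\sum_{n\ge2}|\vp_n|^2\Bigr)\sup_{s\ge1}|c(s)| .
$$
By \eqref{dom}, $c$ again vanishes on $[1,\infty)$. The rest of that argument is unchanged, and Theorem~2 applies to the loop \eqref{design}. \eop

\section{Conclusion}

For regular loops with a sinusoidal detector, the delay alone bounds the pull-in range, and the best range tends to $c_*/h\approx4.012/h$ as the DC gain grows. Rational filters come arbitrarily close to this value, and for them \eqref{N} gives the leading term of the number of cycles slipped from rest. The bound concerns locking from all initial states, so it does not exclude acquisition of larger detunings from particular states. We have not determined whether the correction term in Theorem~1 is needed at finite gain, or whether that theorem extends to loops with several gain crossovers or with other detectors.

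\end{document}
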